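# Deep Spectral Dimensionality Reduction: Manifolds That Need Almost as Many Layers as Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that spectral embedding becomes exponentially more powerful when it is iterated, and that the gain continues up to a depth almost proportional to the input dimension. We describe a class of smooth closed curves in $\mathbb R^n$ and a stack of $n/8$ layers of kernel PCA, trained one at a time without labels. Given polynomially many examples, its Nyström extension maps each curve onto a circle, uniformly, however long the curve is. In contrast, every stable learner with $D$ layers needs the statistical precision of $2^{(n/D)^{1-\epsilon}}$ examples, whatever its kernels and even with labels. Here $\epsilon>0$ is arbitrary and fixed, and stability is meant in the statistical query sense. The lower bound is nearly tight for this class. The main step is a proof that estimation errors grow only polynomially along the stack, although each layer can amplify them by a polynomial factor.

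## 1 Introduction

Kernel PCA (Schölkopf, Smola and Müller, 1998), Laplacian eigenmaps and related algorithms read an embedding off the principal eigenvectors of a Gram matrix. Bengio et al. (2006) interpret them as estimators of the eigenfunctions of an operator, evaluated at new points by the Nyström formula. They close with a warning and a proposal. The warning is that neighboring examples say little about a manifold that turns too much between them. The proposal is to repeat unsupervised learning in layers, so as to reach less local structure. We ask whether repetition can overcome this difficulty, and how many layers can be useful.

Greedy unsupervised training was successful in practice (Hinton, Osindero and Teh, 2006), and Cho and Saul (2009) stacked kernel PCA with supervised feature selection. Yet iteration need not help: Berry and Harlim (2015) observe that repeating the standard diffusion map gains essentially nothing. The classical depth separations (Eldan and Shamir, 2016; Telgarsky, 2016) concern what can be represented, rather than what can be learned.

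The closest learning results concern hierarchical models. Mossel (2016) separates deep algorithms from local and low-order ones on trees, in a semi-supervised setting. For random hierarchy models, Ren et al. (2026) analyze supervised layerwise training, and Korchinski, Favero and Wyart (2026) analyze iterated clustering. These trees have depth logarithmic in their number of leaves. Tabanelli et al. (2026) compose two spectral steps weighted by labels, and full recovery there rests on a conjecture. Daniely (2026) reaches polynomial depth when intermediate concepts are supplied as labels. We know of no earlier result in which polynomially many unsupervised spectral layers are shown to be both sufficient and necessary.

### 1.1 Layers and Stability

To compare depths we need a definition that does not depend on a choice of kernel. We use a vector-valued form of statistical queries (Kearns, 1998).

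A *learner with $D$ layers and tolerance $\tau$* works in $D$ stages. At each stage it chooses a Borel function $\Phi$ from $\mathbb R^n$ to the unit ball of a separable Hilbert space, and receives a vector within $\tau$ of $E[\Phi(x)]$. The choice may depend in any measurable way on earlier answers and on random bits. The learner finally outputs an embedding, and must succeed whichever admissible answers it received. An average over $m$ fresh examples has root mean square error at most $m^{-1/2}$, so we call $D/\tau^2$ the *cost* of the learner.

Kernel PCA with a bounded feature map $\phi$ takes one such layer, because its Nyström formula is determined by the means of $\phi$ and $\phi\otimes\phi$. Divisive normalization takes one more, if the normalized kernel is bounded. Width and computation are unrestricted. Some stability requirement is unavoidable at this level of generality, since one exact empirical mean can encode the whole training set.

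For each $\epsilon\in(0,1)$ we construct a class of curves with three properties.

- A stack of $n/8$ kernel PCA layers, preceded by ordinary PCA, unfolds every curve from polynomially many unlabeled examples (Theorem 1). It is also a stable learner of polynomial cost.
- Every learner with $D\le n/C$ layers has cost at least $2^{(n/D)^{1-\epsilon}}$ (Theorem 2). Polynomial cost therefore requires depth $n/\mathrm{polylog}\,n$.
- Cost $\exp(C(n/D)\log^2n)$ is achievable with $D$ layers (Proposition 5).

### 1.2 Notation

Fix an even integer $q\ge6$ with $2/(q-2)<\epsilon$. The letters $c,C$ denote positive constants depending only on $q$ and $\epsilon$, and $B$ denotes a quantity $n^C$. They may change from line to line. We assume $n\ge C$.

Given examples $x_1,\dots,x_m$ and a kernel $k(x,x')=\langle\phi(x),\phi(x')\rangle$, let $(\ell_r,v_r)$ be the eigenpairs of the Gram matrix, in decreasing order. The Nyström formula is

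$$f_r(x)=\frac{\sqrt m}{\ell_r}\sum_{j=1}^m v_{r,j}\,k(x,x_j)=(\ell_r/m)^{-1/2}\langle w_r,\phi(x)\rangle, \tag{1}$$

where $w_r$ is the corresponding unit eigenvector of $\frac1m\sum_j\phi(x_j)\phi(x_j)^T$, with eigenvalue $\ell_r/m$. We do not center kernels.

## 2 Closed Curves and Layer-Dependent Kernels

### 2.1 The Curves

Translating a periodic signal traces a curve whose Fourier coordinates rotate at integer speeds. Our curves are of this kind, with some additive relations among the speeds.

Let $n=8T$ with $T$ even, and let $y_j$, $-T<j\le T$, be the standard basis of $\mathbb Z^{2T}$. The *level* of a non-zero vector is the largest index at which it is non-zero. For each $1\le i\le T$ choose any two different $q$-element sets $P_{i,1},P_{i,2}$ of integers in $(-T,i-2]$. We call *forms* the following $4T$ vectors:

- the *seeds* $y_j$, for $j\le0$;
- the *links* $s_i=y_i-y_{i-1}$;
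- the *witnesses* $p_{i,r}=y_i-\sum_{j\in P_{i,r}}y_j$, for $r=1,2$.

Call $a\in\mathbb Z^{2T}$ *generic* if $a_T=1$ and $\langle v,a\rangle\ne0$ for every integer vector with $0<|v|_1\le4q+2$. Write $\chi_v(t)=\exp(\sqrt{-1}\,\langle v,a\rangle t)$.

Divide the forms into four groups: the seeds other than $y_0$, the seed $y_0$, the remaining forms of even level, and the remaining forms of odd level. Give them weights $\beta_f=4,3,2,1$ respectively. The class $\mathcal C_n$ consists of all curves

$$x(t)=U\Big(\sqrt{2\beta_f}\cos(\langle f,a\rangle t),\ \sqrt{2\beta_f}\sin(\langle f,a\rangle t)\Big)_f ,\qquad t\in\mathbb R/2\pi\mathbb Z, \tag{2}$$

with $U$ orthogonal and $a$ generic. The parameter $t$ is uniformly distributed. The learner knows neither $U$, nor $a$, nor the sets $P_{i,r}$.

Since $y_T=y_0+\sum_is_i$ and $a_T=1$, the curve is embedded. It has constant speed, so $(\cos t,\sin t)$ are its first non-constant Laplace–Beltrami eigenfunctions. This is the embedding we want to recover. There is no upper bound on $a$, so the curve may wind arbitrarily many times between consecutive examples.

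### 2.2 The Stack

Layer 0 applies eq. 1 with the linear kernel. The matrix $E[xx^T]$ has eigenvalues $4,3,2,1$ with known multiplicities. We cut the $n$ outputs into four consecutive blocks of those sizes, called $Z,F_0,R_0,R_1$.

For $i=1,\dots,T$, put $R=R_{i\bmod2}$ and $G=(Z,F_0,\dots,F_{i-1})$. Layer $i$ uses the kernel

$$k_i(x,x')=\langle R(x),R(x')\rangle\Big(\langle F_{i-1}(x),F_{i-1}(x')\rangle+\gamma\langle G(x),G(x')\rangle^q\Big),\qquad\gamma=n^{-q-2}. \tag{3}$$

Its output $F_i=(f_1,f_2)$ is given by eq. 1 for the two principal eigenvectors. The feature map is $\phi_i=(R\otimes F_{i-1},\sqrt\gamma\,R\otimes G^{\otimes q})$. Each layer thus sees the input and all earlier outputs, as in the cascade architecture of Fahlman and Lebiere (1990). All layers use the same training set, and the computation is polynomial in $n$ and $m$.

### 2.3 The Spectrum of an Exact Layer

Say that a block is *exact* if, after a unitary change of coordinates, it equals $(\chi_f,\chi_{-f})_f$. Here $f$ ranges over its group of forms, or $f=y_i$ for the block $F_i$.

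Let $S_i$ consist of the links and witnesses whose level has the parity of $i$, together with their negatives. Let $A_i=\{s\pm y_{i-1}:s\in S_i\}$. Let $\nu(v)$ count the ordered representations $v=s'+z_1+\dots+z_q$ with $s'\in S_i$ and each $z_l\in\{\pm y_j:j<i\}$.

**Proposition 1** *Suppose that the blocks entering layer $i$ are exact.*

*(a) We have $k_i(x(t),x(t'))=\sum_v\lambda_v\chi_v(t)\overline{\chi_v(t')}$, where $\lambda_v=1_{A_i}(v)+\gamma\nu(v)$. The functions $\chi_v$ that occur are orthonormal.*

*(b) The eigenvalues $\lambda_{\pm y_i}$ equal $\lambda:=1+2\,q!\,\gamma$. All others are at most $\lambda-\gamma$, and $\sum_{v\notin A_i}\lambda_v\le1/n$.*

*(c) Every vector belongs to at most $4q+6$ of the sets $\Omega_i=\{v\pm y_i:v\in A_i\}\setminus\{0\}$, $1\le i\le T$.*

**Proof**

We start with an observation. If $s,s'\in S_i$ and $s-s'$ has level $i-1$, then by parity $s$ and $s'$ have the same level $j$ and their top entries cancel. Hence $s-s'$ is $\pm(s_j-p_{j,r})$ or $\pm(p_{j,1}-p_{j,2})$.

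In particular $s-s'\ne\pm2y_{i-1}$, so each element of $A_i$ has only one representation $s\pm y_{i-1}$. Expanding eq. 3 gives (a), with orthonormality following from genericity.

For (b), suppose $s\pm y_{i-1}=s'+z_1+\dots+z_q$. Then $b=s-s'$ has odd $\ell^1$ norm, at most $q+1$. So exactly one of $s,s'$ is a signed witness and the other is a signed link. A witness has no adjacent entries of opposite signs, so adding a signed link cannot reduce its norm. Thus $|b|_1=q+1$.

There is therefore no cancellation in $b=z_1+\dots+z_q\mp y_{i-1}$, and $b$ has level $i-1$. By the observation, $b=\pm(s_i-p_{i,r})$. Up to a global sign and the $q!$ orderings of the $z_l$, the only solutions are

$$y_{i-1}+s_i=p_{i,r}+\sum_{j\in P_{i,r}}y_j,\qquad y_{i-1}-p_{i,r}=-s_i+\sum_{j\in P_{i,r}}y_j\qquad(r=1,2).$$

So $\nu(\pm y_i)=2\,q!$, and $\nu\le q!$ on the rest of $A_i$. Finally, $\gamma\sum_v\nu(v)\le\gamma n^{q+1}=1/n$.

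For (c), let $\omega=s\pm y_{i-1}\pm y_i\ne0$. It has at most $q+3$ non-zero entries. If one of them is at $i-1$ or $i$, this leaves at most $2q+6$ choices of $i$. Otherwise $s$ cancels both terms, and is a signed witness of some level $j>i$. Then $j$ is the level of $\omega$ and $i\in P_{j,1}\cup P_{j,2}$, which leaves at most $2q$ choices. $\square$

**Discussion**

With infinite data, induction shows that every $F_i$ is exact, and $F_T$ is the desired embedding. The first term of the kernel proposes candidates, and the second selects the one confirmed by two witnesses.

With finite data, the usual perturbation bound loses a factor $B$ per layer and would require $B^T$ examples. Part (c) is what removes this loss.

## 3 Generalization Through Many Layers

### 3.1 Propagation of Errors

By eq. 1, each layer is a linear map applied to its features. We call the matrix of this map its *weights*. Unitary changes of coordinates within blocks preserve the kernels, if inner products are Hermitian, and we use them freely in the analysis. The *exact weights* are those obtained with infinite data.

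**Proposition 2** *Suppose each layer uses, in place of its empirical second moment matrix, any real symmetric matrix within $\tau\le1/B$ of $E[\phi_i\phi_i^T]$. Here $\phi_0(x)=x$, and $\phi_i$ is built from the blocks actually computed. Then, in suitable unitary coordinates, all weights are within $B\tau$ of the exact weights, and all blocks are within $B\tau$ of the exact blocks, uniformly on the curve. The same holds for any initial segment of the stack.*

**Proof**

*Choice of coordinates.* Let $\Sigma_0$ be the exact second moment matrix of a layer, and let the columns of $V$ be an orthonormal basis of the eigenspace to be extracted. For Hermitian $\Sigma$ near $\Sigma_0$, let $\Pi$ be the corresponding spectral projector, and put

$$H(\Sigma)=(V^*\Pi\Sigma\Pi V)^{-1/2}V^*\Pi .$$

This matrix has the same row space as the weights in eq. 1, and both satisfy $H\Sigma H^*=I$. So they differ by a unitary factor, and we may take $H(\Sigma)\phi_i$ as the output.

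The spectral gap is at least $\gamma$. By the resolvent formula for $\Pi$, the first two derivatives of $H$ are bounded by $B$ within distance $1/B$ of $\Sigma_0$. Applied to each of the four eigenspaces of layer 0, this proves the claim for that layer.

*Linearization of one layer.* Write the coordinates of $G$ entering layer $i$ as $\chi_z(1+\rho_z)$, where $z=\pm y_j$ and $j<i$. Let $\|\rho\|=\max_z\sup_t|\rho_z(t)|$, and assume $\|\rho\|\le1/B$. We write $\approx$ for equality up to a uniform error $B(\tau+\|\rho\|^2)$. This absorbs the error in $R$.

Grouping the monomials of the exact feature map by frequency gives $\phi^0=\sum_v\sqrt{\lambda_v}\,\chi_ve_v$. The vectors $e_v$ are orthonormal, with non-negative entries and disjoint supports. We take $V=(e_{y_i},e_{-y_i})$. For the actual features,

$$e_v^*\phi_i\approx\sqrt{\lambda_v}\,\chi_v(1+\mu_v).$$

Here $\mu_v$ is a weighted average, over the monomials of frequency $v$, of the sum of the $\rho_z$ over their factors from $G$. It is linear in $\rho$ with constant real coefficients, and

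$$\|\mu_v\|\le q\|\rho\|,\qquad\|\mu_u\|\le(1+C\gamma)\|\rho\|\quad\text{for }u=\pm y_i. \tag{4}$$

The second bound holds because the single monomial of weight 1 has only one factor from $G$.

Let $X=\Sigma-\Sigma_0$, where $\Sigma$ is the matrix used by the layer. Then $\|X\|\le B(\tau+\|\rho\|)$, and

$$e_u^*Xe_v\approx\sqrt{\lambda\lambda_v}\;E\big[\chi_{u-v}(\mu_u+\bar\mu_v)\big].$$

First-order perturbation of $\Pi$ and of the inverse square root shows that coordinate $u$ of $(H(\Sigma)-H(\Sigma_0))\phi^0$ is

$$\approx\sum_v\kappa_v\,(e_u^*Xe_v)\sqrt{\lambda_v/\lambda}\;\chi_v,\qquad\kappa_v=\begin{cases}-1/(2\lambda)&v=\pm y_i,\\ 1/(\lambda-\lambda_v)&\text{otherwise.}\end{cases}$$

Add $H(\Sigma_0)\phi_i=\lambda^{-1/2}V^*\phi_i$, and let $\pi_\omega g=\chi_\omega E[\bar\chi_\omega g]$. The relative errors of the two new coordinates are then

$$\rho_u\approx\mu_u+\sum_v\kappa_v\lambda_v\,\pi_{v-u}(\mu_u+\bar\mu_v),\qquad u=\pm y_i. \tag{5}$$

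*Products of linearized layers.* Let $L_i$ be the real-linear operator that keeps the old coordinates of $\rho$ and appends the right-hand side of eq. 5. Write $L_i=M_i+N_i$, where $N_i$ consists of the terms of the sum with $v\in A_i$. By eq. 4 and Proposition 1(b),

$$\|M_i\|\le1+C/n,\qquad\|N_i\|\le B .$$

For an integer $\xi\ge0$, let $\mathcal E_\xi$ be the space of vector functions containing only the frequencies $\pm\xi$. Both $M_i$ and $N_i$ preserve these spaces.

On $\mathcal E_0$ only the term $v=u$ of the sum survives. The right-hand side of eq. 5 becomes $\mu_u-\mathrm{Re}\,\mu_u$, so $L_i$ has norm at most $1+C/n$ there.

For $\xi>0$, the operator $N_i$ vanishes on $\mathcal E_\xi$ unless $\xi=\langle\omega,a\rangle$ for some $\omega$ in the symmetric set $\Omega_i$. By genericity $\xi$ determines $\omega$. By Proposition 1(c) this happens for at most $4q+6$ layers.

Consequently every product $L_i\cdots L_j$ has norm at most $(1+C/n)^TB^{4q+6}$ on each $\mathcal E_\xi$, which is polynomial in $n$. To pass to arbitrary continuous functions, use the identity

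$$L_i\cdots L_j=M_i\cdots M_j+\sum_{l=j}^iL_i\cdots L_{l+1}\,N_l\,M_{l-1}\cdots M_j .$$

For any $g$, the function $N_lg$ is a sum of at most $B$ terms, each lying in some $\mathcal E_\xi$ and having norm at most $B\|g\|$. Hence $\|L_i\cdots L_j\|\le B$.

*The non-linear recursion.* The error after layer $i$ satisfies $\rho^{(i)}=L_i\rho^{(i-1)}+r_i$, with $\|r_i\|\le B(\tau+\|\rho^{(i-1)}\|^2)$ and $\|\rho^{(0)}\|\le B\tau$. Summing gives, for one fixed polynomial $B_1$,

$$\|\rho^{(i)}\|\le B_1\Big(\tau+\max_{j<i}\|\rho^{(j)}\|^2\Big).$$

For $\tau\le1/B$, induction yields $\|\rho^{(i)}\|\le2B_1\tau$, which also justifies the assumption made on $\|\rho\|$. Finally $\|X\|\le B\tau$ at every layer, and this bounds the error in the weights. $\square$

**Discussion**

To first order, an error keeps its frequency as it climbs the stack. A layer can strongly amplify only a few frequencies, and different layers amplify essentially different ones.

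The proposition also makes the stack a stable learner with $T+1$ layers and polynomial cost. It queries $\phi_i\phi_i^T/B$, projected on the unit ball, and symmetrizes the answer.

### 3.2 Out-of-Sample Accuracy

**Theorem 1** *Take any curve in $\mathcal C_n$. Let $t_1,\dots,t_m$ be independent and uniform, and let the training points be arbitrary subject to $|x_j-x(t_j)|\le\sigma$. Let $0<\delta\le1/2$, and suppose that*

$$\Delta:=n^C\Big(\sigma+\sqrt{\log(m/\delta)/m}\Big)\le1 .$$

*With probability at least $1-\delta$, there is an orthogonal $2\times2$ matrix $O$ such that*

$$\big|F_T(x)/\sqrt2-O(\cos t,\sin t)^T\big|\le\Delta$$

*for every $t$ and every $x$ with $|x-x(t)|\le\sigma$.*

**Proof**

With exact weights, and with coordinates indexed by their frequencies, layer $i$ computes

$$G_{y_i}=\frac1\lambda\Big(R_{s_i}G_{y_{i-1}}+q!\,\gamma\sum_{r=1}^2R_{p_{i,r}}\prod_{j\in P_{i,r}}G_{y_j}\Big), \tag{6}$$

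and likewise with all signs reversed.

Let $\mathcal W$ be the set of all weight sequences within $\eta=1/B$ of the exact one. Take weights in $\mathcal W$ and $|x-x(t)|\le\eta$. For small enough $\eta$, the outputs of layer 0 have modulus at most $1+n^{-2}$. While all moduli are at most 2, eq. 6 shows that a layer increases their maximum by at most $C/n^2$. It also shows that the derivative of a new coordinate with respect to $G$, in the maximum norm, is at most $1+C/n^2$. So all moduli stay below 2, and every block is $B$-Lipschitz in the weights and in $x$.

The same Lipschitz bound then holds for $\phi_i\phi_i^*$. The set $\mathcal W$ has dimension at most $B$, so it has a $1/m$-net of size at most $m^B$. Apply Hoeffding's inequality to each matrix entry on this net, at the points $x(t_j)$. The Lipschitz bound extends the result to all of $\mathcal W$ and to the points $x_j$.

Thus, with probability at least $1-\delta$, every empirical second moment matrix is within

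$$\tau=B\big(\sigma+\sqrt{\log(m/\delta)/m}\big)$$

of its expectation on the curve, simultaneously for all layers and all weights in $\mathcal W$.

On this event we apply Proposition 2 by induction on the layer. The weights already computed are within $B\tau\le\eta$ of the exact ones, so the next matrix is admissible.

Since $a_T=1$, we obtain $|F_T(x)/\sqrt2-O'(\cos t,\sin t)^T|\le B\tau$ with $O'$ unitary. The output $F_T$ is real. Taking $t=0$ and $t=\pi/2$ shows that $O'$ is within $B\tau$ of a real orthogonal matrix. $\square$

## 4 A Lower Bound for Every Smaller Depth

### 4.1 Relations That Skip Levels Are Long

A learner could save layers by finding a short relation among forms far above those it has understood. We choose the witnesses so that no such relation exists.

The required property resembles the distance of a tree code (Schulman, 1996). The links act like the accumulator of a repeat-accumulate code (Divsalar, Jin and McEliece, 1998), and the proof adapts the expansion argument for sparse codes (Sipser and Spielman, 1996).

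**Proposition 3** *For an integer $C\le W\le T$, put $K=\lfloor cW^{(q-4)/(q-2)}\rfloor$ and $h=\lceil CW\log W\rceil$. The sets $P_{i,r}$ can be chosen so that the following holds for all $\ell\ge0$. If a real linear combination of forms of levels above $\ell$ vanishes at all indices $\ell<j<T$, and uses a form of level above $\ell+h$, then it uses more than $K$ forms.*

**Proof**

The *type* of $p_{i,r}$ is $(i\bmod W,r)$, and its *entries* are the $q+1$ indices at which it is non-zero. For each type, choose independently a uniform $q$-subset of $\{2,\dots,W\}$. Let $P_{i,r}$ be $i$ minus this subset.

*Expansion on the cycle.* A set of at most $K$ edges of the cycle $\mathbb Z/W$ divides its vertices into connected components, which we call arcs. We claim that, with positive probability, for every such edge set, any $j\le K$ types have entries in at least $g=(q+4)j/2$ arcs.

Fix $j$, and cut the cycle into cells of $b=\lceil K/j\rceil$ consecutive points, the last possibly shorter. An arc with $e$ edges meets at most $e/b+3$ cells. If the claim fails, all entries of some $j$ types lie in a set $X$ made of at most $g$ runs of cells, with at most $j+3g$ cells in total. In particular $|X|\le CK$.

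There are at most $2Wj/K$ cells. So the starting cells of the runs can be chosen in at most $(CW/K)^g$ ways, and their lengths in at most $2^{j+3g}$ ways. Given $X$, there are at most $(2|X|)^j$ choices of types whose residue lies in $X$. Their random entries all lie in $X$ with probability at most $(CK/W)^{qj}$. The failure probability is therefore at most

$$\sum_{j\ge1}\Big(C\,K\,(K/W)^{q/2-2}\Big)^j<1$$

when $c$ is small. Fix a successful choice. The case $j=2$ ensures that $P_{i,1}\ne P_{i,2}$.

*Expansion on the line.* Regard $s_i$ as the edge $\{i-1,i\}$. A set of at most $K$ links divides the indices into intervals of length at most $K<W$, each projecting into one arc. Let $J$ be a set of at most $K$ witnesses.

If a type occurs $d$ times in $J$ and has an entry in some arc, then $J$ meets at least $d$ intervals above that arc. Apply the claim to the types occurring at least $d$ times, and sum over $d\ge1$. This shows that the entries of $J$ meet at least $(q+4)|J|/2$ intervals.

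*Growth.* Suppose a combination as in the statement uses at most $K$ forms, with highest level $i>\ell+h$. Form the intervals defined by its links.

The combination uses a witness of level at least $i-K$. Indeed, if it uses the link $s_i$, the left endpoint of that interval must be cancelled by a witness.

The coefficients of a link sum to zero over each interval. Hence an interval inside $(\ell,T)$ that contains one entry of a used witness contains at least two, counted with multiplicity.

Let $J_d$ be the set of used witnesses of level at least $i-K-2Wd$. The intervals met by $J_d$ lie at or above $i-K-2W(d+1)$, so all entries in them belong to $J_{d+1}$. At most one of these intervals contains $T$. As long as $i-K-2W(d+1)>\ell$, we get

$$(q+1)|J_{d+1}|\ge(q+4)|J_d|-2\ge(q+2)|J_d| .$$

Since $|J_0|\ge1$, the size exceeds $K$ after $C\log W$ steps. The choice of $h$ allows this many steps, which is a contradiction. $\square$

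### 4.2 What One Layer Can Reveal

Fix these witnesses, and draw a curve at random as follows. Let $a_T=1$, and let the other $a_j$ be independent and uniform on $\{1,\dots,M\}$, with $M=2^Kn^{4q+3}$. For each fixed $v\neq0$,

$$\Pr(\langle v,a\rangle=0)\le1/M. \tag{7}$$

A union bound shows that $a$ is generic with probability at least $1-1/n$. Let $U$ act on each coordinate plane by an independent uniform rotation or reflection, with determinant $\varepsilon_f=\pm1$.

We allow queries to depend on the label $t$. A labeled example is then a point of the torus of $4T+1$ angles, one for each form and one for $t$. Its law $Q_*$ is uniform on a coset $\theta+\Gamma_*$, where

$$\Gamma_*=\big\{\big((\varepsilon_f\langle f,a\rangle t)_f,\ t\big)\big\}$$

and $\theta$ is an independent uniform point of the torus.

Characters of the torus are integer vectors $(b,b_*)$, where $b_*$ multiplies the label. Let $\Gamma_\ell$ be the subgroup annihilated by all $(b,0)$ such that $b$ is supported on levels at most $\ell$ and $\sum_f\varepsilon_fb_ff=0$. These groups decrease with $\ell$ and contain $\Gamma_*$.

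Let $Q_\ell$ be uniform on $\theta+\Gamma_\ell$. Under $Q_\ell$ the label is uniform and independent of $x$. Let $\mathcal G_\ell$ be the $\sigma$-field generated by this coset and by the signs of the forms of level at most $\ell$. These $\sigma$-fields increase with $\ell$. We write $Q\Phi$ for the mean of $\Phi$ under $Q$.

**Proposition 4** *Let $\ell+h<T$, and let the query $\Phi$ be chosen as a function of $\mathcal G_\ell$. Then*

$$E\,|Q_*\Phi-Q_{\ell+h}\Phi|^2\le2^{1-K}.$$

**Proof**

Condition on $\mathcal G_\ell$. The remaining signs and $a$ keep their distribution, and $\theta$ is independent of them and uniform on its coset.

Expand $\Phi$ on this coset in the characters $\psi$ of $\Gamma_\ell$, so that $\sum_\psi|\hat\Phi(\psi)|^2\le1$. Averaging over a subgroup retains exactly the characters that are trivial on it. Parseval's identity in $\theta$ shows that the conditional expectation equals

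$$\sum_\psi|\hat\Phi(\psi)|^2\ \Pr\big(\psi\text{ is trivial on }\Gamma_*\text{ but not on }\Gamma_{\ell+h}\big).$$

Extend $\psi$ to a character $(b,b_*)$ of the torus, and put $v=\sum_f\varepsilon_fb_ff+b_*y_T$. Triviality on $\Gamma_*$ means $\langle v,a\rangle=0$. By eq. 7, the case $v\ne0$ has probability at most $1/M$.

Now suppose that some choice of signs gives $v=0$ with $\psi$ non-trivial on $\Gamma_{\ell+h}$. Then $b$ uses a form $f^*$ of level above $\ell+h$. (If $b_*\ne0$, it uses a form of level $T$.) Restricted to the indices in $(\ell,T)$, the form $f^*$ lies in the span of the other forms of level above $\ell$ used by $b$.

A minimal subset whose span contains $f^*$ is linearly independent, and has at least $K$ elements by Proposition 3. Fix $K$ of them. Given all other signs, at most one choice of their $K$ signs gives $v=0$. This case therefore has probability at most $2^{-K}$. $\square$

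Say that $F:\mathbb R^n\to\mathbb R^2$ *unfolds* a curve if $E|F(x(t))-O(\cos t,\sin t)^T|^2\le1/4$ for some orthogonal $O$. This is much weaker than the conclusion of Theorem 1 for small $\Delta$.

**Theorem 2** *Let $1\le D\le n/C$. If a learner with $D$ layers and tolerance $\tau$ unfolds each curve of $\mathcal C_n$ with probability at least $2/3$, then*

$$D/\tau^2\ge2^{(n/D)^{1-\epsilon}}.$$

*This holds even if its queries may depend on the label $t$.*

**Proof**

Take $W$ as large as possible subject to $(D+1)h<T$. Then $W\ge c(n/D)/\log(n/D)$. Our choice of $q$ gives $K\ge(n/D)^{1-\epsilon}+6$. Draw a curve as above, and condition on the learner's random bits.

Consider an imaginary run in which query $\Phi_d$ receives the answer $Q_{dh}\Phi_d$. By induction, $\Phi_d$ is determined by $\mathcal G_{(d-1)h}$. By Proposition 4 and Markov's inequality, all these answers are admissible, except with probability $2^{1-K}D/\tau^2$. In the real run, give the same answers as long as they are admissible, and exact means afterwards.

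The output $F$ of the imaginary run is determined by $\mathcal G_{Dh}$. Identify $\mathbb R^2$ with $\mathbb C$ and project $F$ on the unit disc, which cannot increase its error. Put $\Phi_\pm=F(x)\exp(\pm\sqrt{-1}\,t)$.

If $F$ unfolds the curve, then $|Q_*\Phi_\pm|\ge1/2$ for one of the two signs. But $Q_{(D+1)h}\Phi_\pm=0$. By Proposition 4, this event has probability at most $8\cdot2^{1-K}\le1/4$.

Averaged over the curve and the random bits, the real run succeeds with probability at least $\frac23(1-1/n)\ge\frac12$. Hence $2^{1-K}D/\tau^2\ge1/4$, that is, $D/\tau^2\ge2^{K-3}$. $\square$

**Discussion**

The use of Parseval's identity against statistical queries goes back to Blum et al. (1994). Kasiviswanathan et al. (2011) separated adaptive from non-adaptive queries with masked parities. Here the necessary adaptivity extends over almost $n$ rounds, and principal eigenvectors of unlabeled data supply all of it.

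The exponent in Theorem 2 cannot be raised above 1 for this class, as the next result shows.

**Proposition 5** *For $1\le D\le T$, some learner with $D$ layers unfolds every curve of $\mathcal C_n$, without labels, at cost $\exp(C(n/D)\log^2n)$.*

**Proof**

In each stage we simulate $g=\lceil T/D\rceil$ consecutive layers of the stack, supplying the matrices required by Proposition 2 with $\tau=1/B$. The first stage also simulates layer 0. Call *base variables* the input $x$ and the blocks computed in earlier stages.

Within the current group of layers, multiply the features $R\otimes G^{\otimes q}$ by a variable $\zeta$, keeping the weights already computed fixed. Then $\phi_i\phi_i^T$ is a known polynomial in $\zeta$ and the base variables. The argument following eq. 6 bounds it by $B$ on the curve for complex $|\zeta|\le2$. By Cauchy's estimate, discarding the powers of $\zeta$ above $C\log n$ changes its value at $\zeta=1$ by at most $\tau/2$.

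When the recursion is expanded, each factor $\zeta$ opens $q$ new chains, each passing through at most $g$ layers. So the truncated polynomial has degree at most $d=Cg\log n$ in the base variables, and the absolute values of its coefficients sum to at most $B^d$.

It therefore suffices to know all moments of the base variables up to degree $d$, to accuracy $B^{-d}$. There are at most $B^d$ such monomials, each bounded by $B^d$ on the curve. One query of tolerance $B^{-d}$ provides them all, after enlarging $B$. $\square$

## 5 Conclusion

Iterating a spectral embedding can recover global structure from a sample far too sparse to follow the manifold locally. On the curves studied here, a linear number of greedy unsupervised layers succeeds with polynomially many examples. No stable learner of depth $n^{1-c}$ has polynomial cost, for any fixed $c>0$, and neither width nor labels compensate for the missing layers.

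These are worst-case statements. The curves and kernels were designed together, and the polynomial in Theorem 1 has large degree. Theorem 2 concerns stable learners, so it does not cover procedures that depend on individual examples, such as the neighborhood graphs of Isomap and LLE. Three questions seem natural.

1. Can a stack of polynomial depth tolerate noise of constant size in each coordinate, rather than inverse polynomial noise?
2. Can the cost in Proposition 5 be attained with a single eigen-decomposition per stage?
3. Proposition 2 uses translation symmetry to keep errors of different frequencies apart. What could play this role for data without such a symmetry?
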